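# Event-Triggered Output Synchronization of Minimum-Phase Nonlinear Agents: A Short Proof and a Corrected Trigger

Claude

*Autonomous unpublished manuscript*

**Abstract—** Khan, Chen and Yan proposed a two-step event-triggered design for synchronizing heterogeneous nonlinear agents. The agents are lower triangular and minimum phase with linear steady-state generators, the common pattern is neutrally stable, and the directed graph is strongly connected. The regulators are designed for a given bound on the reference states. We give a short, self-contained analysis of this design. The consensus theorem follows, with its original constants and an exponential rate, from one weighted $L^2$ inequality. The input-to-state stability (ISS) estimates and the error bound of the regulation theorem follow from one max-type Lyapunov function. The remaining assertion of that theorem, the exclusion of Zeno behavior, is false: we exhibit a linear agent for which it fails under every admissible feedback. It becomes true when the threshold is maximized over a past window of any positive length, and output synchronization then follows.

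**Index Terms—** Event-triggered control, output synchronization, directed graphs, input-to-state stability, Zeno behavior.

## I. Introduction

A network of unlike nonlinear agents can be synchronized in two steps [2], [3]. Each agent runs a linear reference model, and these models are brought to consensus. Meanwhile, each agent tracks its own model and treats the consensus input as a perturbation. Khan, Chen and Yan [1] gave event-triggered controllers for both steps. Their main result consists of one theorem for each step and a short argument joining the two. We simplify both proofs and correct one clause of the second theorem.

*Problem 1 - Event-Triggered Reference Model Consensus*

A threshold proportional to the local disagreement can produce infinitely many events in finite time [4]. This Zeno behavior can be prevented by a waiting time, as in [5], [6] for undirected graphs. Theorem III.1 of [1] extends the method to strongly connected digraphs. Its proof differentiates, for each agent, the ratio of the sampling error to the total disagreement. The bound on each ratio depends on the bounds on all the others. A decomposition of the Laplacian then identifies the limit.

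We keep the Lyapunov function and the local error bound of [1], and reprove both. The coupled ratio estimates are replaced by one scalar inequality between integrals. Bounding a sampling error by the integral of a squared derivative is a familiar device in sampled-data control [7], [8], and waiting times are combined with event triggers in [9]. With an exponential weight, the inequality gives the limit directly. It also shows that the reference states are bounded, a fact that the second step needs and that [1] does not establish.

*Problem 2 - Event-Triggered Perturbed Output Regulation*

Theorem IV.1 of [1] regards the sampling error as an actuator disturbance, as do [10]–[12]. For bounded references, it asserts the existence of a feedback with certain ISS properties, an asymptotic error bound, and a positive minimum inter-event time. The first and third assertions are referred to other papers. The second is proved by contradiction along dyadic time intervals.

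The closest complete argument we know is that of Zhu, Chen, Hill and Du [11] for unperturbed systems. It applies a small-gain theorem at every backstepping stage and also uses dyadic intervals. Zhu and Chen [12] allow disturbances, starting from an assumed ISS Lyapunov function and changing its supply rates.

We construct the feedback by checking that the vector field points inward on the faces of a family of boxes. This is an elementary form of gain assignment with a max-type Lyapunov function [13]–[15], and it invokes no small-gain theorem. The error bound follows by taking an upper limit, as in [13].

The third assertion cannot be proved, because it is false. We obtain it for a threshold with a short memory, an idea adapted from the supremum-norm triggers of [11]. Apart from textbook linear algebra and differential equations, we use only the solvability of a Riccati equation and a scalar comparison lemma.

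Section II reduces synchronization to the two problems, which Sections III and IV solve. Section V contains the counterexample, and Section VI concludes.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. For a signal $f$, let $\|f\|_J$ be the supremum of $|f|$ over $J\cap[0,\infty)$, and let $\|f\|_{\rm a}=\limsup_{t\to\infty}|f(t)|$. Inputs are piecewise continuous and right-continuous, and time derivatives are taken from the right. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The constant $C$ may change from line to line. Auxiliary symbols of Section III are reused in Section IV.

There are $N\ge2$ agents

$$
\begin{aligned}
\dot z_i&=f_{i0}(z_i,x_{i1},w_i),\\
\dot x_{ij}&=f_{ij}(z_i,x_{i1},\dots,x_{ij},w_i)+b_{ij}(w_i)x_{i,j+1},\qquad 1\le j\le r_i,
\end{aligned}\tag{1}
$$

with scalar input $u_i=x_{i,r_i+1}$ and scalar output $y_i=x_{i1}$. The unknown constant $w_i$ lies in a compact set $\mathbb W_i$. Given a matrix $A$ and a function $c$, *output synchronization* means that some trajectory $v_\infty$ satisfies

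$$
y_i-c(v_\infty)\to0\ \text{ for all } i,\qquad \dot v_\infty-Av_\infty\to0. \tag{2}
$$

All functions in (1) and (2) are continuously differentiable.

The communication digraph has weights $a_{ij}\ge0$, with $a_{ii}=0$. Its Laplacian $\mathcal L$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. Agent $i$ runs the reference model

$$
\dot v_i=Av_i+B\mu_i,\qquad \mu_i\in\mathbb R,\quad B\neq0. \tag{3}
$$

Put $p_i=\sum_ja_{ij}(v_j-v_i)$ and $e_i=y_i-c(v_i)$.

**Problem 1.** Choose gains $g_i,K$ and sampling times $0=t^{\rm c}_{i0}<t^{\rm c}_{i1}<\cdots$, and apply $\mu_i=g_iKp_i(t^{\rm c}_{ik})$ on $[t^{\rm c}_{ik},t^{\rm c}_{i,k+1})$. The goal is $v_i-v_\infty\to0$ for all $i$, where $\dot v_\infty-Av_\infty\to0$.

**Problem 2.** Choose local compensators and a feedback sampled at times $0=t^{\rm r}_{i0}<t^{\rm r}_{i1}<\cdots$ so that, for some $\hat\gamma_i\in\mathcal K$,

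$$
\|e_i\|_{\rm a}\le\hat\gamma_i(\|\mu_i\|_{\rm a}). \tag{4}
$$

A sampling sequence may be finite, in which case its last interval is unbounded. Zeno behavior is to be excluded in the sense that

$$
\inf_k\,(t^{\rm c}_{i,k+1}-t^{\rm c}_{ik})>0,\qquad \inf_k\,(t^{\rm r}_{i,k+1}-t^{\rm r}_{ik})>0. \tag{5}
$$

**Theorem II.1.** *If Problems 1 and 2 are solved on $[0,\infty)$ and the $v_i$ are bounded, then (2) holds.*

*Proof.* Consensus gives $p_i\to0$, so $\mu_i\to0$ if the sampling times of agent $i$ tend to infinity. Otherwise $\mu_i$ is eventually constant. The derivative of the vanishing signal $v_i-v_\infty$ then tends to $B\mu_i$, so the constant is zero. Thus $e_i\to0$ by (4). Finally, $c(v_i)-c(v_\infty)\to0$ because $c$ is uniformly continuous on bounded sets. ∎

This is the argument of [1, Theorem II.1], with the boundedness used in its last step made explicit. The next section supplies that boundedness.

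## III. Problem 1 - Event-Triggered Reference Model Consensus

Let $p_i^{\rm c}(t)$ be the latest sample of $p_i$. Put $\epsilon_i=p_i^{\rm c}-p_i$ and $G={\rm diag}(g_i)$, where $g_i>0$. The stacked vectors satisfy $p=-(\mathcal L\otimes I)v$ and

$$
\dot p=(I\otimes A)p-(\mathcal LG\otimes BK)(p+\epsilon). \tag{6}
$$

**Assumption 1.** The spectrum of $A$ is simple and lies on the imaginary axis, and $(A,B)$ is stabilizable.

**Assumption 2.** The digraph is strongly connected.

Let $\mathbf r$ be the positive vector with $\mathbf r^{\sf T}\mathcal L=0$ and $\mathbf r^{\sf T}\mathbf 1=1$, and let $R={\rm diag}(\mathbf r_i)$. Then $\hat{\mathcal L}=R\mathcal L+\mathcal L^{\sf T}R$ is the Laplacian of a connected undirected graph. Denote its smallest positive eigenvalue by $\lambda_2$.

The design in [1] uses the "largest eigenvalue" $\lambda_{\mathcal LG}$ of $\mathcal LG$, whose spectrum may be complex. We let $\lambda_{\mathcal LG}$ be *any* upper bound for the real parts of the eigenvalues. This covers the largest real part, the spectral radius and the largest singular value.

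**Lemma III.1.** *Let Assumption 2 hold.*

*(a) If $y\in\mathbb R^N$ is orthogonal to a positive vector, then $y^{\sf T}\hat{\mathcal L}y\ge\lambda_2|y|^2/N$.*

*(b) The matrix $H=(GR)^{1/2}\mathcal LG(GR)^{-1/2}$ satisfies $|H|^2\le2(N-1)\lambda_{\mathcal LG}^2$.*

*Proof.* (a) We may assume $\mathbf 1^{\sf T}y\ge0$. Some entry of $y$ is nonpositive. Dropping it and applying Cauchy–Schwarz gives $(\mathbf 1^{\sf T}y)^2\le(N-1)|y|^2$. Now use $y^{\sf T}\hat{\mathcal L}y\ge\lambda_2\big(|y|^2-(\mathbf 1^{\sf T}y)^2/N\big)$.

(b) The diagonal entries of $H$ are $d_i=g_il_{ii}$. For $i\ne j$,

$$
H_{ij}\le0,\qquad H_{ij}^2=(g_ia_{ij})\,(g_j\mathbf r_ia_{ij}/\mathbf r_j).
$$

The first factors sum over $j$ to $d_i$, and the second factors sum over $i$ to $d_j$. Cauchy–Schwarz therefore gives $\sum_{i\ne j}H_{ij}^2\le\sum_id_i^2$. Hence $|H|^2\le2\sum_id_i^2\le2\,{\rm tr}(H^2)$. Since $H$ is similar to the Laplacian $G\mathcal L$, its eigenvalues have nonnegative real parts and one of them is zero. The inequality ${\rm Re}(s^2)\le({\rm Re}\,s)^2$ now gives ${\rm tr}(H^2)\le(N-1)\lambda_{\mathcal LG}^2$. ∎

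Part (a) is the non-strict form of the inequality of Mei et al. quoted in [1, Lemma III.1].

Next we recall the local timer of [1]. For $\eta_i>0$, set

$$
s_{ik}=\frac{\eta_i|p_i(t^{\rm c}_{ik})|}{1+\eta_i},\qquad
\omega_{ik}(t)=|(A-g_il_{ii}BK)p_i(t^{\rm c}_{ik})|+\Big|BK\sum_ja_{ij}g_jp_j^{\rm c}(t)\Big|,
$$

$$
\tau_{ik}=\inf\Big\{\tau>0:\int_{t^{\rm c}_{ik}}^{t^{\rm c}_{ik}+\tau}\big(|A|s_{ik}+\omega_{ik}(t)\big)\,dt\ge s_{ik}\Big\}. \tag{7}
$$

The definition in [1] has an equality in (7). The two agree when $s_{ik}>0$, and ours assigns $\tau_{ik}=0$ in the degenerate case $s_{ik}=0$.

**Lemma III.2.** *If agent $i$ holds its sample on $[t^{\rm c}_{ik},t^{\rm c}_{ik}+\tau_{ik})$, then $|\epsilon_i|\le\eta_i|p_i|$ there.*

*Proof.* By (6), $|\dot\epsilon_i|\le|A||\epsilon_i|+\omega_{ik}$. Starting from zero, $|\epsilon_i|$ therefore cannot reach $s_{ik}$ before the integral in (7) does. Until then, $(1+\eta_i)|\epsilon_i|\le\eta_i|p_i^{\rm c}|\le\eta_i(|p_i|+|\epsilon_i|)$. ∎

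If $(A,B)$ is stabilizable and $\lambda,\beta>0$, the Riccati equation

$$
PA+A^{\sf T}P-\lambda PBB^{\sf T}P+\beta I=0 \tag{8}
$$

has exactly one positive definite solution [16]. The following theorem uses the parameters of [1, Theorem III.1].

**Theorem III.1.** *Let Assumptions 1 and 2 hold. Take $g_i\ge\mathbf r_i$, $0<\lambda<\lambda_2/N$ and $\beta=1/\min_ig_i\mathbf r_i$. With $P>0$ from (8), put $K=B^{\sf T}P$ and*

$$
\rho=\frac{|R\mathcal LG\otimes K|}{\sqrt{\lambda_2/N-\lambda}},\qquad b_2=\lambda_{\mathcal LG}|BK|,\qquad b_1=|A|+b_2 .
$$

*Choose $0<\eta_i\le\eta$ and $\phi>0$ with $\rho^2(\eta^2+N\phi^2)<1$, and sample according to*

$$
t^{\rm c}_{i,k+1}=t^{\rm c}_{ik}+\max\{\tau_{ik},b\},\qquad
b=\frac{\ln(1+\phi)}{b_1+b_2\sqrt N\max\{\eta,\phi\}}. \tag{9}
$$

*Then Problem 1 is solved with $\dot v_\infty=Av_\infty$. The signals $\mu_i$ and $v_i-v_\infty$ decay exponentially, and $|v(t)|\le C|v(0)|$ with $C$ independent of $t$ and $v(0)$.*

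*Proof.* The samples of each agent are at least $b$ apart, so the solution exists for all $t\ge0$. Define

$$
|p|_*^2=\beta\sum_ig_i\mathbf r_i|p_i|^2\ge|p|^2,\qquad V=p^{\sf T}(GR\otimes P)p,\qquad y=(G\otimes K)p .
$$

The vector $y$ is orthogonal to $G^{-1}\mathbf r$ because $\mathbf r^{\sf T}\mathcal L=0$. Using (6), (8) and $\mathbf r_i\le g_i$, then Lemma III.1(a) and completion of the square in $|y|$, we get

$$
\dot V\le-|p|_*^2+\lambda|y|^2-y^{\sf T}\hat{\mathcal L}y-2y^{\sf T}(R\mathcal LG\otimes K)\epsilon
\le-|p|_*^2+\rho^2|\epsilon|_*^2. \tag{10}
$$

It suffices to compare $\epsilon$ with $p$ on average. Put $\theta=\sqrt{\eta^2+N\phi^2}$ and fix $\delta>0$ so small that

$$
e^{\delta b}(N^2-1)<N^2,\qquad \delta|P|\le\beta(1-\rho^2\theta^2).
$$

For any $T>0$, write $\langle f\rangle^2=\int_0^Te^{\delta t}|f|_*^2\,dt$.

On a sampling interval of length $\tau_{ik}$, Lemma III.2 gives $|\epsilon_i|\le\eta|p_i|$. On one of length $b$, Cauchy–Schwarz gives $|\epsilon_i(t)|^2\le(t-t^{\rm c}_{ik})\int_{t^{\rm c}_{ik}}^t|\dot p_i|^2$. Integrating, and summing over intervals and agents, yields

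$$
\langle\epsilon\rangle^2\le\eta^2\langle p\rangle^2+\tfrac12e^{\delta b}b^2\langle\dot p\rangle^2
\le\eta^2\langle p\rangle^2+(N-1)e^{\delta b}b^2\big(b_1\langle p\rangle+b_2\langle\epsilon\rangle\big)^2. \tag{11}
$$

The second inequality uses (6) and Lemma III.1(b), since the operator norm of $\mathcal LG\otimes BK$ for $|\cdot|_*$ is $|H||BK|$.

As $\theta\le\sqrt{N+1}\max\{\eta,\phi\}$, (9) gives $b^2(b_1+b_2\theta)^2\le\phi^2(N+1)/N$. If $\langle\epsilon\rangle>\theta\langle p\rangle$, we could replace $\langle p\rangle$ by $\langle\epsilon\rangle/\theta$ in (11) and obtain the contradiction

$$
\theta^2\le\eta^2+e^{\delta b}\,\frac{N^2-1}{N}\,\phi^2<\theta^2 .
$$

Thus $\langle\epsilon\rangle\le\theta\langle p\rangle$. Since $\delta V\le(1-\rho^2\theta^2)|p|_*^2$, integration of (10) gives

$$
e^{\delta T}V(T)-V(0)\le\rho^2\big(\langle\epsilon\rangle^2-\theta^2\langle p\rangle^2\big)\le0 .
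$$

Hence $|p(t)|\le Ce^{-\delta t/2}|v(0)|$. Each $\mu_i$ obeys a bound of the same form, because $p_i^{\rm c}$ either has norm at most $(1+\eta)|p_i|$ or is a sample of age at most $b$.

By Assumption 1, $e^{At}$ is bounded on $\mathbb R$. Therefore

$$
e^{-At}v_i(t)=v_i(0)+\int_0^te^{-As}B\mu_i(s)\,ds
$$

is bounded by $C|v(0)|$ and converges exponentially. Since $p\to0$ and $\ker\mathcal L=\mathbb R\mathbf 1$, all agents have the same limit $\bar v$. Take $v_\infty(t)=e^{At}\bar v$. ∎

**Remark III.1.** The proof in [1] uses $|\mathcal LG|\le\lambda_{\mathcal LG}$, which can fail for an eigenvalue of a nonsymmetric matrix. Lemma III.1(b) and the norm $|\cdot|_*$ serve only to cover this case. Both can be dropped if $\lambda_{\mathcal LG}$ means the largest singular value.

## IV. Problem 2 - Event-Triggered Perturbed Output Regulation

Fix one agent and drop its index. Let $\mathbb V$ be a closed ball centered at the origin that contains $v(t)$ for all $t$, and put $\nu=(v,w)\in\mathbb V\times\mathbb W$. The following assumptions and compensators are those of [1].

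**Assumption 3.** Each $b_j$ is positive on $\mathbb W$.

**Assumption 4.** There are $C^1$ functions $\mathbf z,\mathbf x_1,\dots,\mathbf x_{r+1}$ of $(v,w)$ with $\mathbf x_1=c(v)$ and

$$
\partial_v\mathbf z\,Av=f_0(\mathbf z,\mathbf x_1,w),\qquad
\partial_v\mathbf x_j\,Av=f_j(\mathbf z,\mathbf x_1,\dots,\mathbf x_j,w)+b_j\mathbf x_{j+1}\quad(1\le j\le r).
$$

**Assumption 5.** For $1\le j\le r$, there are a $C^1$ function $\vartheta_j(v,w)$ and an observable pair $(\Psi_j,\Phi_j)$ with $\partial_v\vartheta_j\,Av=\Phi_j\vartheta_j$ and $\mathbf x_{j+1}=\Psi_j\vartheta_j$.

Take a Hurwitz matrix $M_j$, a column $N_j$ and an invertible $T_j$ with $M_jT_j+N_j\Psi_j=T_j\Phi_j$. Observability provides such a choice, for instance with $T_j=I$. Put $\theta_j=T_j\vartheta_j$ and $\Gamma_j=\Psi_jT_j^{-1}$. With $x_{r+1}=u$ and the new input $\bar u=\bar x_{r+1}$, the compensators are

$$
\dot\eta_j=M_j\eta_j+N_jx_{j+1},\qquad \bar x_1=e,\qquad \bar x_{j+1}=x_{j+1}-\Gamma_j\eta_j\quad(1\le j\le r). \tag{12}
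$$

Introduce the coordinates $z_0=z-\mathbf z$ and $z_j=\eta_j-\theta_j-b_j^{-1}N_j\bar x_j$. Let $\xi_j=(z_0,\dots,z_{j-1},\bar x_1,\dots,\bar x_j)$ and $\xi=(\xi_r,z_r)$. Then

$$
\begin{aligned}
\dot z_0&=\bar f_0(z_0,e,\nu)+\bar\mu_0,\\
\dot z_j&=M_jz_j+h_j(\xi_j,\nu)+\bar\mu_j,\\
\dot{\bar x}_j&=\bar f_j(\xi_j,z_j,\nu)+b_j\bar x_{j+1}+\bar\mu_{r+j}.
\end{aligned}\tag{13}
$$

Here $\bar f_0=f_0(z_0+\mathbf z,e+c(v),w)-f_0(\mathbf z,c(v),w)$, and all $\bar f_j,h_j$ are $C^1$ and vanish at $\xi=0$. The perturbation is $\bar\mu=(\partial\xi/\partial v)B\mu$. Its coefficient depends only on $\nu$, so $|\bar\mu|\le C|\mu|$.

To check (13), take $\mu=0$ and put $\tilde\eta_j=\eta_j-\theta_j$ and $\tilde x_j=x_j-\mathbf x_j$. Then $\tilde x_{j+1}=\bar x_{j+1}+\Gamma_j\tilde\eta_j$ and $\dot{\tilde\eta}_j=M_j\tilde\eta_j+N_j\tilde x_{j+1}$. Consequently $\dot{\bar x}_j-b_j\tilde x_{j+1}$ depends only on $(\xi_j,\nu)$, and $\tilde x_{j+1}$ cancels in $\dot z_j$.

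**Assumption 6.** There are $S_0>0$, $\alpha_0\in\mathcal K_\infty$ and $\sigma_0\in\mathcal K$ such that, for all $z_0,e$ and all $\nu\in\mathbb V\times\mathbb W$,

$$
2z_0^{\sf T}S_0\bar f_0(z_0,e,\nu)\le-\alpha_0(|z_0|)+\sigma_0(|e|). \tag{14}
$$

Moreover, $s^2=O(\alpha_0(s))$ and $\sigma_0(s)=O(s^2)$ as $s\to0^+$.

For a feedback $\kappa$ of $\bar x=(\bar x_1,\dots,\bar x_r)$, put

$$
\varpi=\bar u-\kappa(\bar x),\qquad q=\frac{d}{dt}\kappa(\bar x).
$$

The sampled controller is $\bar u=\kappa(\bar x(t_k))$ on $[t_k,t_{k+1})$, where $t_k=t_k^{\rm r}$. It gives $\varpi(t)=-\int_{t_k}^tq$. For a function $\sigma\in\mathcal K$, the trigger of [1] is

$$
t_{k+1}=\inf\{t>t_k:\ |\varpi(t)|=\sigma(|q(t)|)\ne0\}. \tag{15}
$$

We also consider the following trigger with memory $h>0$:

$$
t_{k+1}=\inf\{t>t_k:\ |\varpi(t)|>\sigma(\|q\|_{[t-h,t]})\}. \tag{16}
$$

In both rules the signals are evaluated with $\bar u$ held. By definition, (16) enforces

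$$
|\varpi(t)|\le\sigma(\|q\|_{[t-h,t]}). \tag{17}
$$

The convergence proof in [1] uses (15) only through (17) with $h=0$. Parts (a) and (b) below thus give the ISS and convergence assertions of [1, Theorem IV.1]. Part (c) replaces its assertion about Zeno behavior.

**Theorem IV.1.** *Consider one agent (1) with reference model (3) and compensators (12). Let Assumptions 3–6 hold, let $\mu$ be bounded, and let $v(t)\in\mathbb V$ for all $t$.*

*(a) There are a smooth $\kappa$, a function $\zeta\in\mathcal{KL}$ and gains $\gamma,\tilde\gamma\in\mathcal K_\infty$, with $\gamma$ locally Lipschitz, such that for every input $\varpi$ and all $t\ge\tau\ge0$,*

$$
\begin{aligned}
|\xi(t)|&\le\max\{\zeta(|\xi(\tau)|,t-\tau),\ \tilde\gamma(\|\varpi\|_{[\tau,t]}),\ \tilde\gamma(\|\bar\mu\|_{[\tau,t]})\},\\
|q(t)|&\le\max\{\zeta(|\xi(\tau)|,t-\tau),\ \gamma(\|\varpi\|_{[\tau,t]}),\ \tilde\gamma(\|\bar\mu\|_{[\tau,t]})\}.
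\end{aligned}\tag{18}
$$

*These functions depend on $\mathbb V$ and $\mathbb W$, but not on $w$, $\mu$ or the initial state.*

*For any such functions, fix $0<\ell<1$ and define $\sigma$ by $\gamma(\sigma(s))=\ell s$.*

*(b) If the sampling times have no finite accumulation point and (17) holds for some $h\ge0$, then the solution is bounded on $[0,\infty)$ and satisfies (4).*

*(c) For every $h>0$, the trigger (16) gives $\inf_k(t_{k+1}-t_k)>0$, with a lower bound that may depend on the initial state and the bound on $\mu$. It therefore solves Problem 2.*

*Proof.* (a) Let $\mathcal S$ be the set of smooth odd functions on $\mathbb R$ with derivative at least $1$. If $\psi(s)/s$ is bounded on bounded subsets of $(0,\infty)$, then $\psi$ has a majorant in $\mathcal S$ on $(0,\infty)$: take $s\,m(s^2)$ with $m\ge1$ smooth, nondecreasing and large enough. In particular, the following holds.

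> **(M)** Let $F(x,\nu)$ be $C^1$ with $F(0,\nu)=0$, and let $\rho\in\mathcal S$. Some $\psi\in\mathcal S$ satisfies $|F(x,\nu)|\le\psi(s)$ whenever $|x|\le\rho(s)$ and $\nu\in\mathbb V\times\mathbb W$.

We will choose $\rho_0,\rho_1,\kappa_1,\dots,\rho_r,\kappa_r\in\mathcal S$, in this order, and set

$$
\chi_1=e,\qquad \chi_{j+1}=\bar x_{j+1}+\kappa_j(\chi_j),\qquad \kappa(\bar x)=-\kappa_r(\chi_r).
$$

Thus $\chi_{r+1}=\varpi$. The size of $z_j$ will be measured by a function $U_j$ lying between two positive multiples of $|z_j|$. For $s>0$, consider the box

$$
\Omega_s:\qquad U_j\le\rho_j(s)\ \ (0\le j\le r),\qquad |\chi_j|\le s\ \ (1\le j\le r+1),\qquad|\bar\mu|\le s .
$$

We make the motion point inward on the faces $U_j=\rho_j(s)$ and $|\chi_j|=s$ with $j\le r$.

*The face of $z_0$.* Since $\alpha_0$ may grow slowly, (14) alone need not dominate $\bar\mu_0$ when $z_0$ is large. There we use $\hat z=z-\mathbf z(0,w)$. By Assumption 4 at $v=0$, its equation is

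$$
\dot{\hat z}=\bar f_0\big(\hat z,\ e+c(v)-c(0),\ (0,w)\big),
$$

in which $\mu$ does not appear. Write $|z|_0^2=z^{\sf T}S_0z$. Let $D$ bound both $|\hat z-z_0|_0$ and $|c(v)-c(0)|$ on $\mathbb V\times\mathbb W$. Define

$$
\psi_0(s)=2|S_0|^{1/2}\alpha_0^{-1}\big(1+\sigma_0(s+D)\big),\qquad \Lambda=2D+\psi_0(1),
$$

$$
U_0=\max\{|z_0|_0,\ 2|\hat z|_0-\Lambda\}.
$$

Then $|z_0|_0\le U_0\le2|z_0|_0$. Consider a point of $\Omega_s$ where $U_0=\rho_0(s)$.

- If $U_0=2|\hat z|_0-\Lambda$, then (14) gives $\frac{d}{dt}|\hat z|_0^2\le-1$, provided $\rho_0(s)\ge\psi_0(s)-\Lambda$.
- If $U_0=|z_0|_0$, then $s\le U_0\le\Lambda+2D$. On this bounded range, Assumption 6 gives $\frac{d}{dt}|z_0|_0^2\le-aU_0^2+Cs^2+CsU_0$, with $a,C>0$ independent of $\rho_0$. This is at most $-aU_0^2/2$, provided $\rho_0(s)\ge C's$ for a large constant $C'$.

Since $\psi_0-\Lambda\le0$ on $[0,1]$, some $\rho_0\in\mathcal S$ meets both requirements.

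*The face of $z_j$, $j\ge1$.* On $\Omega_s$, the functions already chosen bound $|\xi_j|$ by a member of $\mathcal S$. By (M), $|h_j+\bar\mu_j|\le\psi_j(s)$ there, with $\psi_j\in\mathcal S$ independent of all later choices. Let $S_jM_j+M_j^{\sf T}S_j=-I$ and $U_j=(z_j^{\sf T}S_jz_j)^{1/2}$. For $z_j\neq0$ we have $\dot U_j\le-a_jU_j+C\psi_j(s)$ with $a_j>0$. Choose $\rho_j$ with $a_j\rho_j(s)\ge C\psi_j(s)+s$. Then $\dot U_j\le-s$ on the face.

*The face of $\chi_j$.* We have

$$
\dot\chi_j=F_j+b_j\big(\chi_{j+1}-\kappa_j(\chi_j)\big),\qquad
F_j=\bar f_j+\bar\mu_{r+j}+\kappa_{j-1}'(\chi_{j-1})(F_{j-1}+b_{j-1}\bar x_j),
$$

where the last term is absent for $j=1$. The function $F_j$ depends only on $(\xi_j,z_j,\bar\mu,\nu)$ and on earlier choices, and it vanishes when $(\xi_j,z_j,\bar\mu)=0$. By (M), $|F_j|\le\bar\psi_j(s)$ on $\Omega_s$ for some $\bar\psi_j\in\mathcal S$. Put

$$
\kappa_j(s)=s+\frac{\bar\psi_j(s)+s}{\min_{\mathbb W}b_j}.
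$$

Then $\frac{d}{dt}|\chi_j|\le-s$ on the face.

Now define

$$
W=\max\{\rho_0^{-1}(U_0),\dots,\rho_r^{-1}(U_r),\ |\chi_1|,\dots,|\chi_r|\}.
$$

The right derivative of a finite maximum is the largest right derivative among the terms attaining it. The face estimates, taken at $s=W$, therefore give a continuous positive definite function $\alpha$ such that

$$
\dot W\le-\alpha(W)\quad\text{whenever}\quad W>\max\{|\varpi|,|\bar\mu|\}.
$$

For such an $\alpha$, the comparison lemma [17, Lemma 4.4] provides $\zeta_0\in\mathcal{KL}$ with $y(t)\le\zeta_0(y(0),t)$ for every absolutely continuous $y\ge0$ satisfying $\dot y\le-\alpha(y)$ almost everywhere. Also, $W$ cannot rise through a level that bounds both inputs. Hence

$$
W(t)\le s:=\max\{\zeta_0(W(\tau),t-\tau),\ \|\varpi\|_{[\tau,t]},\ \|\bar\mu\|_{[\tau,t]}\}.
$$

At time $t$ the variables thus lie in $\Omega_s$. By (M), one function $\gamma\in\mathcal S$ bounds both $|\xi|$ and $|q|=|\kappa_r'(\chi_r)\dot\chi_r|$ by $\gamma(s)$ on every $\Omega_s$. Finally, $W$ is bounded by a $\mathcal K_\infty$ function of $|\xi|$. This proves (18) with $\tilde\gamma=\gamma$.

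(b) Put $Q=\max\{\zeta(|\xi(0)|,0),\tilde\gamma(\|\bar\mu\|_{[0,\infty)})\}$. Suppose that on $[0,T]$ the solution exists, has finitely many events and satisfies (17). Then $\|q\|_{[0,T]}$ is finite, and (18) bounds it by $\max\{Q,\ell\|q\|_{[0,T]}\}$. Since $\ell<1$,

$$
|q|\le Q,\qquad|\varpi|\le\sigma(Q),\qquad|\xi|\le\max\{Q,\tilde\gamma(\sigma(Q))\} \tag{19}
$$

on $[0,T]$. The solution is therefore global and bounded.

By (17), $\|\varpi\|_{\rm a}\le\sigma(\|q\|_{\rm a})$. Taking $\tau=t/2$ and $t\to\infty$ in the second line of (18) gives

$$
\|q\|_{\rm a}\le\max\{\ell\|q\|_{\rm a},\ d\},\qquad d=\tilde\gamma(C\|\mu\|_{\rm a}).
$$

Thus $\|q\|_{\rm a}\le d$. The first line then gives $\|e\|_{\rm a}\le\max\{\tilde\gamma(\sigma(d)),d\}$, which is (4).

(c) Let $L$ be a Lipschitz constant of $\gamma$ on $[0,\sigma(Q)+1]$. Suppose $t_0,\dots,t_k$ have been generated. Until the next event, (17) and hence (19) hold, so the solution cannot escape.

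Suppose $t_{k+1}-t_k<h$. The error $\varpi$ is continuous while $\bar u$ is held. So there are times $t<t_k+h$, arbitrarily close to $t_{k+1}$, at which the test in (16) is met and $0<|\varpi(t)|\le\sigma(Q)+1$. At these times,

$$
\ell|\varpi(t)|\le(t-t_k)\,\ell\|q\|_{[t-h,t]}\le(t-t_k)\,\gamma(|\varpi(t)|)\le(t-t_k)L|\varpi(t)|.
$$

Hence $t_{k+1}-t_k\ge\min\{h,\ell/L\}$ for every $k$. ∎

**Corollary IV.1.** *Let Assumptions 1 and 2 hold. Fix a bound on the initial reference states, and let $\mathbb V$ be the resulting ball from Theorem III.1. Let every agent satisfy Assumptions 3–6. Then the controllers of Theorems III.1 and IV.1, with the triggers (9) and (16) and any $h>0$, achieve (2) and (5). This holds for all $w_i\in\mathbb W_i$ and all initial states of the agents and compensators.*

*Proof.* Theorem III.1 solves Problem 1 with $\mu_i$ bounded, $v_i\in\mathbb V$ and inter-event times at least $b$. Theorem IV.1 then solves Problem 2 and completes (5). Apply Theorem II.1. ∎

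## V. An Example

The change from (15) to (16) corrects an actual failure. The cause resembles the one found for consensus triggers in [4]: the signal that sets the threshold cannot cross zero without forcing infinitely many events.

Consider the agent $\dot z=-z$, $\dot x_1=x_1+u$, with $A=0$, $B=1$ and $c(v)=v$. Assumptions 1 and 3–6 hold with $\mathbf z=0$, $\mathbf x_2=\vartheta_1=-v$, $\Phi_1=0$ and $\Psi_1=1$. Take $M_1=-1$, $N_1=T_1=1$ and $v\equiv\mu\equiv0$. The compensated agent is

$$
\dot z=-z,\qquad\dot e=e+\eta_1+\bar u,\qquad\dot\eta_1=\bar u .
$$

**Proposition V.1.** *For this agent, let $\kappa$ be any $C^1$ feedback satisfying (18), and let $\gamma(\sigma(s))=\ell s$ with $0<\ell<1$. If $z(0)=e(0)=0$ and $\eta_1(0)>0$ is small enough, then (15) generates infinitely many events in finite time.*

*Proof.* With $\varpi=0$, (18) makes the origin a stable equilibrium. So $\kappa(0)=0$, and the trace $1+\kappa'(0)$ of the linearized $(e,\eta_1)$-system is nonpositive. Put $a=-\kappa'(0)\ge1$. In general,

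$$
q=\kappa'(e)\big(e+\eta_1+\kappa(e)+\varpi\big).
$$

The second line of (18), at $t=\tau$ and $\xi(\tau)=0$, gives $as\le\gamma(s)$ for all $s\ge0$. By (19), we can take $\eta_1(0)$ so small that $|\kappa'(e)|<a/\ell$ for as long as (17) has held with $h=0$.

We have $q(0)=-a\eta_1(0)<0$. Suppose $q(t_k)<0$. By continuity, $|\varpi|<\sigma(|q|)$ from $t_k$ until equality first occurs. During this time $q$ stays negative, so $\varpi$ increases strictly from zero. The first equality, if there is one, is therefore the event $t_{k+1}$, and the left limits there satisfy $\varpi^->0>q^-$. The update changes $q$ by an amount of size

$$
|\kappa'(e)|\varpi^-<a\varpi^-/\ell\le\gamma(\varpi^-)/\ell=|q^-|.
$$

Hence $q(t_{k+1})<0$. By induction, both $q<0$ and (17) with $h=0$ hold on every sampling interval.

If the events had no finite accumulation point, $\kappa(e(t))$ would decrease strictly on $[0,\infty)$ from the value $0$. But Theorem IV.1(b) would give $e\to0$ and so $\kappa(e)\to0$. This is a contradiction. ∎

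## VI. Conclusion

Under the assumptions of [1], its consensus theorem follows from one integral inequality. Its ISS estimates and regulation error bound follow from one family of boxes and an upper limit. Its claim that the regulation trigger (15) excludes Zeno behavior is false. With the trigger (16), and regulators designed for a given bound on the reference states, the agents achieve output synchronization with positive minimum inter-event times.
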